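\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\toric}{\mathsf{toric}}
\DeclareMathOperator{\pa}{pa}

\begin{document}
\title[Toric Interventional Models by Renormalization]{Toric Interventional Models \\ by Renormalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Duarte and Solus characterized the discrete interventional DAG models whose defining ideal is the toric ideal of their parametrization. We give a short proof of their theorem that relies on no earlier results. The main step moves the normalizing constant of each conditional probability table into the table of the node's last parent. We also give brief proofs of the corresponding criterion for interventional staged trees and of the existence of a quadratic Gr\"obner basis with squarefree initial terms.
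\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

An \emph{interventional DAG model} describes several experiments performed on one causal system \cite{YKU18}. In each experiment the joint distribution is a product of conditional probability tables, one for each node of a directed acyclic graph (DAG). An experiment receives new tables at a set of nodes called its \emph{target}, and all other tables are shared. This parametrization would be monomial if the conditional probabilities were not required to sum to one. When that requirement can be dropped without changing the equations of the model, those equations form a toric ideal.

For a single experiment, perfect DAGs are known to give toric ideals \cite{GMS06}. For the more general \emph{staged tree models} of Smith and Anderson \cite{SA08}, Duarte and G\"orgen showed that the sum-to-one conditions can be dropped exactly when the tree is \emph{balanced} \cite[Theorem 10]{DG20}. Duarte and Solus brought these results to the interventional setting. Their main theorem \cite[Theorem 4.7]{DS20} says that the conditions can be dropped if and only if the associated tree is balanced, and that this happens if and only if the DAG is perfect and the pairwise unions of targets are ancestrally closed.

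Their proof, which is the only one we know, has three layers. The algebraic condition is related to balance through a saturation theorem and an auxiliary ideal from \cite{DG20}. The case of a single experiment is taken from \cite{DS21}, where balance is translated into a bijection between pairs of outcomes, and the bijection is verified by an analysis of directed paths. That bijection is then examined again for pairs of experiments.

We prove the whole statement, as Theorem~\ref{thm: main}, by a cycle of three short implications. The graphical condition says that the label at the last parent of a node determines which conditional distribution that node uses. So the normalizing constant of this distribution can be absorbed into that label, and one backward sweep turns arbitrary positive parameters into probabilities. This leads directly from the graph to the ideal, with no saturation, bijection or analysis of paths. The case of a single experiment is included in the argument rather than assumed. In Section~\ref{sec: balanced} we recover the accompanying results on staged trees and Gr\"obner bases. The saturation theorems of \cite{DS20} are neither used nor reproved.

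The ingredients have precedents. Passing normalizing constants along a perfect ordering is a basic step of probability propagation \cite{LS88}. The formula in the proof of Theorem~\ref{thm: trees} is the renormalization of weighted grammars due to Chi and to Abney, McAllester and Pereira (see \cite{SJ07}), and a related change of parameters for staged trees appears in \cite[Proposition 2]{GLM}. What we add is the observation that this rescaling respects the sharing of tables between experiments and so replaces the machinery above. Our deduction of balance from the equality of ideals is the one in \cite{DG20,DS20}. The unbalanced pairs of vertices that we exhibit are those of \cite{DS20,DS21}. We detect them by looking at a single indeterminate, in the spirit of \cite[Lemma 3.2]{GMN}.

\section{Preliminaries}
\label{sec: preliminaries}

This section fixes the definitions, which follow \cite{DS20}. We write $[n]:=\{1,\ldots,n\}$.

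\subsection{Interventional staged tree models}
\label{subsec: trees}

Consider a finite rooted tree $\TT$ whose edges point away from the root and are labeled by indeterminates. It is a \emph{staged tree} if the edges leaving any one vertex have distinct labels, and the sets of labels leaving any two vertices are equal or disjoint. Non-leaf vertices with the same set of labels form a \emph{stage}. If $\theta_1,\ldots,\theta_d$ are the labels of a stage and $v$ lies in that stage, then $v_s$ denotes the child of $v$ reached along $\theta_s$.

We call a staged tree \emph{interventional} if its root is alone in its stage. The children $u$ of the root represent the experiments, and the edge into $u$ is labeled $a_u$. This is the form in which the trees of \cite{DS20} are used there, once the edges that select an experiment are merged into one \cite[Remark 4.1]{DS20}.

Let $\R[\Theta]$ be the polynomial ring in all the labels. For a vertex $v$, let $m(v)$ be the product of the labels on the path from the root to $v$, and let $[v]$ be the set of leaves at or below $v$. The \emph{interpolating polynomial} of $v$ is $t(v):=\sum_{x\in[v]}m(x)/m(v)$. It is nonzero, it equals $1$ if $v$ is a leaf, and otherwise it satisfies
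\begin{equation}
\label{eqn: recursion}
t(v)=\sum_s\theta_s\,t(v_s).
\end{equation}

\begin{definition}
The tree $\TT$ is \emph{balanced} if $t(v_s)t(w_r)=t(v_r)t(w_s)$ for all vertices $v,w$ in a common stage and all $r,s$.
\end{definition}

Let $\R[D]$ be the polynomial ring with one indeterminate $p_x$ for each leaf $x$. Let $\qq\subset\R[\Theta]$ be generated by the polynomials $\theta_1+\cdots+\theta_d-1$, one for each stage other than that of the root. The rule $p_x\mapsto m(x)$ defines two ring maps
\[
\Psi^{\toric}:\R[D]\longrightarrow\R[\Theta]
\qquad\text{and}\qquad
\Psi:\R[D]\longrightarrow\R[\Theta]/\qq .
\]
The defining ideal of the model is $\ker\Psi$. It always contains the toric ideal $\ker\Psi^{\toric}$.

Put $p_{[v]}:=\sum_{x\in[v]}p_x$, so that $\Psi^{\toric}(p_{[v]})=m(v)t(v)$. For $v,w$ in a common stage we obtain
\begin{equation}
\label{eqn: minor}
\Psi^{\toric}\bigl(p_{[v_s]}p_{[w_r]}-p_{[v_r]}p_{[w_s]}\bigr)
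=m(v)m(w)\theta_s\theta_r\bigl(t(v_s)t(w_r)-t(v_r)t(w_s)\bigr).
\end{equation}

\subsection{Interventional DAG models}
\label{subsec: dags}

Let $\GG$ be a DAG on $[n]$, numbered along any linear extension, so that $k\to j$ implies $k<j$. Node $j$ has parent set $\pa(j)$ and carries a random variable $X_j$ with values in $[d_j]$, where $d_j\geq2$. The DAG is \emph{perfect} if any two parents of a node are adjacent. A set of nodes is \emph{ancestrally closed} if it contains the parents, and hence all ancestors, of each of its elements. Let $\I=(I_1,\ldots,I_K)$ be a list of targets $I_e\subseteq[n]$, with repetitions allowed.

We record the experiment as a zeroth coordinate. The tree $\TT_{(\GG,\I)}$ of \cite[Example 4.2]{DS20} then has as leaves the sequences
\[
x=x_0x_1\cdots x_n\in[K]\times[d_1]\times\cdots\times[d_n],
\]
and as vertices their initial segments. Write $q_j(x)$ for the label of the edge into $x_0\cdots x_j$, so that $m(x)=q_0(x)q_1(x)\cdots q_n(x)$. Here $q_0(x)=a_{x_0}$. For $j\geq1$, the label $q_j(x)$ stands for the probability of $x_j$ given $x_{\pa(j)}$ in experiment $x_0$.

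Labels with different indices $j$ are distinct. For $j\geq1$, we have $q_j(x)=q_j(y)$ exactly when $x_j=y_j$ and $x\sim_jy$, where
\[
x\sim_jy\quad:\Longleftrightarrow\quad
x_{\pa(j)}=y_{\pa(j)}\ \text{ and }\ \bigl(x_0=y_0\text{ or }j\notin I_{x_0}\cup I_{y_0}\bigr).
\]
Thus $x\sim_jy$ says that $x_0\cdots x_{j-1}$ and $y_0\cdots y_{j-1}$ lie in the same stage. The \emph{$\I$-factorization ideal} $\FF_{\GG,\I}$ is the ideal $\ker\Psi$ of this tree. As in \cite[Remarks 4.1--4.3]{DS20}, it is homogeneous in the coordinates of each experiment.

\section{Toric Interventional DAG Models}
\label{sec: main}

The mechanism of the proof is already visible on two nodes.

\begin{example}
Let $\GG$ be $1\to2$. For $\I=(\emptyset,\{1\})$, the monomials have the form $a_e\,b^{(e)}_{x_1}c_{x_1x_2}$. We can normalize $c$ by dividing it by $\sum_{x_2}c_{x_1x_2}$ and multiplying both $b^{(1)}_{x_1}$ and $b^{(2)}_{x_1}$ by this sum. We can then normalize $b^{(e)}$ at the expense of $a_e$. For $\I=(\emptyset,\{2\})$, the monomials are $a_e\,b_{x_1}c^{(e)}_{x_1x_2}$. Now the sum depends on $e$, and the shared label $b_{x_1}$ cannot absorb it.
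\end{example}

\begin{theorem}[{\cite[Theorem 4.7]{DS20}}]
\label{thm: main}
For the tree $\TT_{(\GG,\I)}$, the following are equivalent:
\begin{enumerate}
\item the tree is balanced;
\item $\ker\Psi^{\toric}=\FF_{\GG,\I}$;
\item $\GG$ is perfect, and $I_e\cup I_{e'}$ is ancestrally closed for all $e\neq e'$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(3)\Rightarrow(2)$. For $j\in[n]$, let $j^*$ be the largest parent of $j$, or $0$ if $j$ has no parent. Then for all leaves $x,y$,
\begin{equation}
\label{eqn: key}
q_{j^*}(x)=q_{j^*}(y)\quad\Longrightarrow\quad x\sim_jy .
\end{equation}
This is clear if $j^*=0$. Otherwise $\pa(j)\subseteq\{j^*\}\cup\pa(j^*)$ since $\GG$ is perfect, so $x_{\pa(j)}=y_{\pa(j)}$. If moreover $x_0\neq y_0$, then $j^*$ lies outside the ancestrally closed set $I_{x_0}\cup I_{y_0}$, and therefore so does its child $j$.

Give the labels arbitrary positive values, and do the following for $j=n,\ldots,1$ in turn. Let $Z(x)$ be the sum of the current values of the labels leaving $x_0\cdots x_{j-1}$. Divide the value of each label $q_j(x)$ by $Z(x)$, and multiply the value of each label $q_{j^*}(x)$ by $Z(x)$. This is well defined, because $Z(x)$ is determined by the label $q_j(x)$ and, by \eqref{eqn: key}, also by the label $q_{j^*}(x)$. The step preserves the value of every $m(x)$. It makes the labels $q_j$ sum to one in each stage, and later steps do not touch them. Hence the final values are a zero of $\qq$. For $g\in\FF_{\GG,\I}$, the polynomial $\Psi^{\toric}(g)$ thus vanishes at the final values. Being a polynomial in the $m(x)$, it also vanishes at the initial ones. These were arbitrary, so $\Psi^{\toric}(g)=0$.

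\smallskip
$(2)\Rightarrow(1)$. By \eqref{eqn: recursion} and induction from the leaves, $t(v)\equiv1$ modulo $\qq$ for every vertex $v$ other than the root. So the quadric in \eqref{eqn: minor} lies in $\ker\Psi$. By (2), the right-hand side of \eqref{eqn: minor} is zero, which is the balance condition.

\smallskip
$(1)\Rightarrow(3)$. If (3) fails, there is an edge $k\to j$ for which
\begin{enumerate}
\item[(a)] some node $i<k$ is a parent of $j$ but not of $k$, or
\item[(b)] some union $I_e\cup I_{e'}$ with $e\neq e'$ contains $j$ but not $k$.
\end{enumerate}
Choose vertices $v=x_0\cdots x_{k-1}$ and $w$ of the same length that differ in exactly one coordinate. In case (a) this is coordinate $i$. In case (b) it is coordinate $0$, where they take the values $e$ and $e'$. Then $v$ and $w$ lie in the same stage, but no leaf below $v$ is related by $\sim_j$ to a leaf below $w$. Extend $v$ to a leaf $x$ with $x_k=1$. The label $q_j(x)$ occurs in $t(v_1)$. It does not occur in $t(w_1)$, by the choice of $w$, nor in $t(v_2)$, because $k\in\pa(j)$. So it occurs in $t(v_1)t(w_2)$ but not in $t(v_2)t(w_1)$, and the tree is not balanced.
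\end{proof}

\begin{remark}
In \cite{DS20} the list $\I$ contains $\emptyset$, and the condition in (3) is stated for all pairs of targets. The two formulations then agree, since each says that every target is ancestrally closed. Theorem~\ref{thm: main} also covers the case $\emptyset\notin\I$ of \cite[Remark 4.4]{DS20}. There the restriction to $e\neq e'$ is necessary. For $1\to2$ with $\I=(\{1\},\{2\})$, all stages are singletons and the tree is balanced, although $\{2\}$ is not ancestrally closed. For $K=1$, the theorem gives the equivalence of balance and perfection proved in \cite[Theorem 3.1]{DS21}.
\end{remark}

\section{Balanced Interventional Staged Trees}
\label{sec: balanced}

We turn to the results that accompany Theorem~\ref{thm: main} in \cite{DS20}. On a general balanced tree the renormalization can be written as one formula.

\begin{theorem}[{\cite[Theorem 4.4]{DS20}}]
\label{thm: trees}
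An interventional staged tree is balanced if and only if $\ker\Psi^{\toric}=\ker\Psi$.
\end{theorem}

\begin{proof}
The proof of $(2)\Rightarrow(1)$ above applies to any interventional staged tree. Conversely, suppose the tree is balanced, and let $v,w$ share a stage. Multiplying the balance equation by $\theta_r$ and summing over $r$ gives $t(v_s)t(w)=t(v)t(w_s)$. So we may define a ring map $\rho$ from $\R[\Theta]$ to its fraction field by
\[
\rho(a_u)=a_u\,t(u),\qquad \rho(\theta_s)=\theta_s\,\frac{t(v_s)}{t(v)},
\]
where $v$ is any vertex of the non-root stage with label $\theta_s$. By \eqref{eqn: recursion}, $\rho(\qq)=0$. Along the path to a leaf $x$ the factors $t(\cdot)$ telescope, so $\rho(m(x))=m(x)$. Hence every $g\in\ker\Psi$ satisfies $\Psi^{\toric}(g)=\rho(\Psi^{\toric}(g))\in\rho(\qq)=0$.
\end{proof}

The Gr\"obner basis in \cite[Theorem 4.5]{DS20} is obtained from a theorem of Ananiadi and Duarte on stratified trees \cite{AD21}. The hypothesis below holds for all stratified trees, since their stages lie within levels. Without it, linear generators can be needed \cite[Section 3.2]{GMN}. Our argument uses the term order and the quadrics of G\"orgen, Maraj and Nicklasson \cite{GMN}, who also treat that more general case.

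\begin{theorem}
\label{thm: grobner}
Let $\TT$ be a balanced interventional staged tree in which no root-to-leaf path visits a stage twice. Then $\ker\Psi$ has a Gr\"obner basis of quadratic binomials with squarefree initial terms.
\end{theorem}

\begin{proof}
Order the leaves so that every set $[v]$ is an interval. Use the degree reverse lexicographic order in which $p_x\prec p_y$ for $x<y$. By Theorem~\ref{thm: trees}, $\ker\Psi$ is the kernel of the monomial map $\Psi^{\toric}$. Such a kernel has a Gr\"obner basis of binomials $M-N$, where $M\succ N$ are coprime monomials with the same image \cite[Corollary 4.4]{S96}. It suffices to show that each such $M$ is divisible by a squarefree initial term of a quadratic binomial in the kernel.

Each $m(x)$ contains exactly one root label, so $M$ and $N$ have the same degree. The smallest variable $p_x$ dividing $MN$ therefore divides $N$, and $x$ precedes every element of $Y:=\{y:p_y\text{ divides }M\}$. Let $v$ be the last vertex on the path to $x$ such that $[v]$ meets $Y$. Let $v_s$ be the next vertex on that path, and choose $y\in Y\cap[v_r]$ for some $r\neq s$. The label $\theta_s$ divides $m(x)$ and hence the image of $M$. So there is $z\in Y\cap[w_s]$ for some $w$ in the stage of $v$. The path to $y$ visits this stage only once and leaves it along $\theta_r$, so $z\neq y$.

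By balance and \eqref{eqn: minor}, the products $p_{[v_r]}p_{[w_s]}$ and $p_{[v_s]}p_{[w_r]}$ have the same image under $\Psi^{\toric}$. All coefficients are positive, so $m(y)m(z)=m(y')m(z')$ for some $y'\in[v_s]$ and $z'\in[w_r]$. The interval $[v_s]$ contains $x$ and misses $Y$, so $y'$ precedes both $y$ and $z$. Thus $p_yp_z-p_{y'}p_{z'}$ lies in the kernel and has the squarefree initial term $p_yp_z$, which divides $M$.
\end{proof}

\begin{corollary}[{\cite[Corollary 3.3]{DS20}}]
If condition (3) of Theorem~\ref{thm: main} holds, then $\FF_{\GG,\I}$ is toric and has a quadratic Gr\"obner basis with squarefree initial terms.
\end{corollary}

\begin{proof}
The tree $\TT_{(\GG,\I)}$ is balanced by Theorem~\ref{thm: main}, and each of its stages lies in one level. Apply Theorem~\ref{thm: grobner}.
\end{proof}

\section{Final Remarks}
\label{sec: final}

\subsection{Statistical outlook}
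The sweep in the proof of Theorem~\ref{thm: main} is variable elimination in the order $n,\ldots,1$, run for all experiments at once. Condition (3) ensures that every factor created along the way fits into an existing table without breaking the sharing of tables between experiments. This gives one link between balance and exact inference, a topic raised in \cite[Section 5.1]{DS20}.

\subsection{Algebraic outlook}
Duarte and Solus ask for a statistical reading of the Gr\"obner basis of $\FF_{\GG,\I}$ \cite[Section 5.2]{DS20}. The implication \eqref{eqn: key} provides one. Assume (3), and let $A$ consist of a node $k$ and its descendants. Given leaves $y\sim_kz$, let $y'$ and $z'$ arise from $y$ and $z$ by exchanging their coordinates in $A$, as in \cite{DS21}.

For $j\notin A$, no parent of $j$ lies in $A$, so $q_j(y')=q_j(y)$. For $j\in A$, we have $q_j(y')=q_j(z)$. Indeed, this holds for $j=k$ because $y\sim_kz$. Any other $j\in A$ has a parent in $A$, so $j^*\in A$ by perfection, and the claim follows from \eqref{eqn: key} by induction. By symmetry, $m(y)m(z)=m(y')m(z')$.

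These $y'$ and $z'$ can be used in the proof of Theorem~\ref{thm: grobner}, with $v=y_0\cdots y_{k-1}$. So the binomials $p_yp_z-p_{y'}p_{z'}$ obtained by such exchanges form a Gr\"obner basis. They state that the conditional distribution of $X_A$ given all other variables depends only on $X_{\pa(k)}$, and is the same in all experiments that do not target $k$. A comparable description for decomposable context-specific models is given in \cite[Theorem 1.1]{ADV}.

\end{document}
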